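# Dual attainment in the convexification of local non-convex functionals

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-convex optimization; min–max principle; variational principles; free discontinuities; Γ-convergence

**Abstract.** The convexification recipe of Bouchitté and Phan writes a coercive lower semicontinuous energy as a supremum of affine functionals of a lifted variable. We ask whether this supremum is attained, that is, whether a prescribed state becomes a global minimizer once an integrable potential is added. This fails in general. We prove that it holds at every state of finite energy if the energy is local and two perturbations of a state can be merged at a bounded cost. Examples are the Mumford–Shah functional, multiphase perimeters, and weakly lower semicontinuous vector-valued or higher-order integrals with two-sided power growth and Dirichlet data. In this class, a state whose energy exceeds the minimum by a small amount $\eta$ is itself an exact minimizer for a potential of size $O(\sqrt\eta)$, and the exponent $1/2$ is optimal.

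## 1. Introduction

Convex duality provides certificates of global optimality. Bouchitté and Phan [1] showed how to keep it for non-convex energies, by embedding the states in the extreme points of a convex set. For a scalar function $u$ on $\Omega\subset\mathbb R^N$, the lifted variable is $\mathbf 1_u(x,t)=\mathbf 1_{\{u(x)>t\}}$. Their Theorem 2.1 then gives, for every energy $F\ge0$ with compact sublevel sets in $L^1(\Omega)$,

$$
F(u)=\sup_{g\in L^1(\Omega\times\mathbb R)}\ \inf_w\Big\{F(w)+\iint g\,(\mathbf 1_u-\mathbf 1_w)\,dx\,dt\Big\}. \tag{1}
$$

*Is this supremum attained?* A maximizer $g$ yields a potential $V$, with $\partial_tV=-g$, for which the given $u$ is a global minimizer of $F(w)+\int_\Omega V(x,w)\,dx$. In this form the question also makes sense for vector-valued states.

General principles do not answer it. The theorems of Brøndsted–Rockafellar [2] and Ekeland [3] replace $u$ by a nearby point. Lower semicontinuity allows one to penalize with a function of $\|w-u\|$, but such a penalty is not an integral. The closest earlier result we know is due to Barozzi, Gonzalez and Tamanini [4]: every set of finite perimeter has a variational mean curvature in $L^1$ (see [5] for a recent account). Its proof uses nested families of minimizers, which is the order structure behind the co-area formula.

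That structure is missing in the three directions proposed in [1, Section 5]: vector-valued maps, second-order gradients and the Mumford–Shah functional. Moreover, the explicit duality by calibrations [6, 7] is now known to have a gap in the first case [8] and in the third [9].

We show that locality can replace order. Suppose that $F$ has compact sublevel sets, is local, and allows two perturbations to be merged at a bounded cost (hypotheses (H1)–(H3) below). Then every $u$ of finite energy is the unique global minimizer for some integrable potential, whose norm can be taken as close as we wish to a number not exceeding

$$
\min\Big\{2F(u),\ C\sqrt{(1+F(u))\,(F(u)-\inf F)}\Big\}.
$$

Here $C$ depends only on the constants in (H3). The second bound is a variational principle in which the almost minimizer does not move.

Section 2 reduces attainment to an estimate on a slope. The min–max step there is akin to the Bondareva–Shapley criterion for cooperative games [10], and the iteration is that of the open mapping theorem. Section 3 proves the estimate by merging two independent random perturbations. It also extends attainment to increasing limits. Section 4 treats the three families above, some polyconvex energies with determinant constraints, and recovery sequences for Cahn–Hilliard models. Section 5 discusses sharpness and open questions.

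## 2. General framework

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain and $X=L^1(\Omega;\mathbb R^m)$. We define $w(x)$ as the limit of the means of $w$ on the balls $B_{1/k}(x)$, and as $0$ if there is no limit. Then $(x,w)\mapsto w(x)$ is Borel. We consider $F:X\to[0,+\infty]$, write $\operatorname{dom}F=\{F<+\infty\}$, and assume:

$$
\text{for every } R,\ \text{the set } \{F\le R\} \text{ is compact in } X. \tag{H1}
$$

A *potential* is a Carathéodory function $V:\Omega\times\mathbb R^m\to\mathbb R$ such that

$$
\|V\|:=\int_\Omega\sup_y|V(x,y)|\,dx<+\infty .
$$

We write $V(w)=\int_\Omega V(x,w(x))\,dx$. This is a continuous function on $X$.

Fix $u\in\operatorname{dom}F$. Let $\mathcal V_u$ be the convex cone of potentials of the form

$$
V(x,y)=\int_0^{|y-u(x)|}p(x,t)\,dt,\qquad p\in L^1(\Omega\times\mathbb R_+),\quad p\ge0. \tag{2}
$$

They satisfy $V\ge0$, $V(u)=0$ and $\|V\|=\|p\|_{L^1}$. The *deficit* and the *price* of $u$ are

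$$
\eta_F(u)=F(u)-\inf F,\qquad 
\pi_F(u)=\inf\{\|V\|:\ V\in\mathcal V_u,\ u\text{ minimizes }F+V\},
$$

with $\inf\emptyset=+\infty$. Adding $\varepsilon e^{-t}$ to $p$ shows that the price is unchanged if $u$ is required to be the unique minimizer.

If $m=1$, the function $g(x,t)=-\operatorname{sign}(t-u(x))\,p(x,|t-u(x)|)$ satisfies

$$
\iint g\,(\mathbf 1_u-\mathbf 1_w)=V(w),\qquad \|g\|_{L^1}=2\|V\|.
$$

Hence $\pi_F(u)<+\infty$ implies that the supremum in (1) is attained.

For a Borel probability measure $\lambda$ on $X$, set $\rho_\lambda(x)=\lambda\{w: w(x)\ne u(x)\}$. For $\delta>0$, let

$$
\gamma(\delta)=\sup\Big\{F(u)-\int F\,d\lambda:\ \|\rho_\lambda\|_\infty\le\delta\Big\}.
$$

Clearly $0\le\gamma\le\eta_F(u)$. Mixing $\lambda$ with the Dirac mass at $u$ gives $\gamma(s\delta)\ge s\gamma(\delta)$ for $0<s<1$. We may therefore define the *slope*

$$
\sigma_F(u)=\sup_{\delta>0}\frac{\gamma(\delta)}\delta=\lim_{\delta\to0}\frac{\gamma(\delta)}\delta .
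$$

The name is suggested by Lavenant's description of the convexified functional as a least mean energy of random states [11].

If $u$ minimizes $F+V$ for some potential $V$, then

$$
F(u)-F(w)\le2\int_{\{w\ne u\}}\sup_y|V(x,y)|\,dx, \tag{3}
$$

and the factor $2$ can be dropped when $V\in\mathcal V_u$. Integrating against $\lambda$, we get

$$
\sigma_F(u)\le2\|V\|,\qquad \sigma_F(u)\le\pi_F(u). \tag{4}
$$

**Theorem 2.1.** *Assume (H1) and let $u\in\operatorname{dom}F$. Suppose that for every $R>0$ there is $C_R>0$ such that*

$$
\sigma_{F+V}(u)\le C_R\sqrt{\eta_{F+V}(u)}\qquad\text{for all }V\in\mathcal V_u\text{ with }\|V\|\le R. \tag{5}
$$

*Then $\pi_F(u)=\sigma_F(u)<+\infty$.*

We first prove an approximate version.

**Lemma 2.2.** *Assume (H1) and $\sigma:=\sigma_F(u)<+\infty$. For every $\varepsilon>0$ there is $V\in\mathcal V_u$ with $\|V\|\le\sigma$ and $\eta_{F+V}(u)\le\varepsilon$.*

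**Proof.** The set $X_0=\{F\le F(u)\}$ is compact. So is the set $\mathcal P(X_0)$ of probability measures on it, for the weak-star topology. Let $\mathcal B=\{V\in\mathcal V_u:\|V\|\le\sigma\}$. The function

$$
\Lambda(\lambda,V)=\int(F+V)\,d\lambda-F(u)
$$

is finite on $\mathcal P(X_0)\times\mathcal B$, affine in each variable, and lower semicontinuous in $\lambda$. Under these conditions, the min–max theorem [12] gives $\sup_V\min_\lambda\Lambda=\min_\lambda\sup_V\Lambda$.

For $V$ as in (2),

$$
\int V\,d\lambda=\iint p(x,t)\,\lambda\{w:|w(x)-u(x)|>t\}\,dx\,dt .
$$

The last factor increases to $\rho_\lambda(x)$ as $t\downarrow0$, so its essential supremum in $(x,t)$ is $\|\rho_\lambda\|_\infty$. By the definition of $\sigma$,

$$
\sup_{V\in\mathcal B}\Lambda(\lambda,V)=\int F\,d\lambda-F(u)+\sigma\|\rho_\lambda\|_\infty\ge0 .
$$

Thus some $V\in\mathcal B$ satisfies $F+V\ge F(u)-\varepsilon$ on $X_0$. Outside $X_0$ we have $F+V>F(u)$. □

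**Proof of Theorem 2.1.** Taking $V=0$ in (5) shows that $\sigma:=\sigma_F(u)$ is finite. Fix $\varepsilon>0$ and let $R=\sigma+\varepsilon$. We construct $V_k\in\mathcal V_u$, $k\ge1$, such that

$$
\|V_k\|\le\sigma+(1-2^{1-k})\varepsilon,\qquad \eta_{F+V_k}(u)\le(2^{-k}\varepsilon/C_R)^2 .
$$

Lemma 2.2 provides $V_1$. Given $V_k$, (5) yields $\sigma_{F+V_k}(u)\le2^{-k}\varepsilon$. The functional $F+V_k$ satisfies (H1). The lemma therefore provides $W_k\in\mathcal V_u$, with $\|W_k\|\le2^{-k}\varepsilon$, such that $V_{k+1}=V_k+W_k$ has the required properties.

The sum $V=V_1+\sum_kW_k$ belongs to $\mathcal V_u$, and $\|V\|\le\sigma+\varepsilon$. Since $V\ge V_k$ and $V(u)=0$, we have $\eta_{F+V}(u)\le\eta_{F+V_k}(u)\to0$. Hence $\pi_F(u)\le\sigma+\varepsilon$. The reverse inequality is in (4). □

Let us apply this to the scalar functionals of [1, Theorem 3.2]. Given $\lambda$, set $v(x,t)=\lambda\{w:w(x)>t\}$ and $u_s(x)=\inf\{t:v(x,t)\le s\}$. For these functionals, the convexification $G$ satisfies $G(v)=\int_0^1F(u_s)\,ds$. Jensen's inequality then gives

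$$
\int_0^1F(u_s)\,ds\le\int F\,d\lambda\qquad\text{for every }\lambda. \tag{6}
$$

The next statement is thus an abstract form of the theorem of [4].

**Corollary 2.3.** *Let $m=1$ and assume (H1) and (6). Then $\pi_F(u)=\sigma_F(u)\le2\eta_F(u)$ for every $u\in\operatorname{dom}F$.*

**Proof.** If $\|\rho_\lambda\|_\infty\le\delta<1/2$, then $u_s=u$ for $\delta<s<1-\delta$. By (6),

$$
\int F\,d\lambda\ge(1-2\delta)F(u)+2\delta\inf F,
$$

so $\sigma_F(u)\le2\eta_F(u)$.

For a.e. $x$, the law of $s\mapsto u_s(x)$ is that of $w(x)$ under $\lambda$. Hence potentials satisfy (6) with equality, and the same bound holds for $F+V$ with $V\in\mathcal V_u$. As $\eta_{F+V}(u)\le F(u)$, this implies (5). □

## 3. Application to local functionals

Energy may be concentrated on hypersurfaces, so locality has to be stated for a precise representative of a set. For a measurable $A\subset\Omega$, let

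$$
\widehat A=\Big\{x\in\Omega:\ \liminf_{k\to\infty}\frac{|A\cap B_{1/k}(x)|}{|B_{1/k}(x)|}\ge\frac12\Big\}.
$$

This Borel set agrees with $A$ up to a Lebesgue null set. If $A\subset A'$ a.e., then $\widehat A\subset\widehat{A'}$.

**(H2) Locality.** For $w\in\operatorname{dom}F$, the number $F(w)$ is the mass of a positive Borel measure $F(w,\cdot)$ on $\Omega$. The map $w\mapsto F(w,B)$ is Borel for every open set $B$, hence for every Borel set. For $v,w\in\operatorname{dom}F$, the measures $F(v,\cdot)$ and $F(w,\cdot)$ agree outside $\widehat{\{v\ne w\}}$.

**(H3) Merging.** There are $L\ge1$, a finite positive measure $\mu$ on $\Omega$, and a Borel map $T:(\operatorname{dom}F)^3\to\operatorname{dom}F$ such that $z=T(u,v,w)$ satisfies

$$
z=v\ \text{ a.e. on }\{w=u\},\qquad z=w\ \text{ a.e. on }\{v=u\},
$$

$$
F(z,\cdot)\le L\big(F(u,\cdot)+F(v,\cdot)+F(w,\cdot)\big)+\mu .
$$

The model is $z=v+w-u$. In universal algebra, maps with the first two properties are called Mal'cev operations.

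If $F$ satisfies (H1)–(H3) and $V\ge0$ is a potential, then $F+V$ also satisfies them. Its measures are $F(w,\cdot)+V(x,w(x))\,dx$. The map $T$ and the constant $L$ are unchanged, and $\mu(\Omega)$ increases by $\|V\|$.

**Theorem 3.1.** *Assume (H1)–(H3). Let $u\in\operatorname{dom}F$ and $E=(3L-1)F(u)+\mu(\Omega)$. Then*

$$
\pi_F(u)=\sigma_F(u)\le\min\Big\{2F(u),\ \sqrt{8E\,\eta_F(u)}\Big\}.
$$

*In particular, $u$ is the unique global minimizer of $F+V$ for some potential $V$. If $m=1$, the supremum in (1) is attained.*

The proof uses two lemmas. We fix $u$ and write $A_w=\{w\ne u\}$. By Fatou's lemma, $(x,w)\mapsto|A_w\cap B_r(x)|$ is lower semicontinuous. Hence $\{(x,w):x\in\widehat A_w\}$ is Borel. Together with (H2), this justifies the uses of Fubini's theorem below.

**Lemma 3.2.** *If $\|\rho_\lambda\|_\infty\le\delta$, then $\lambda\{w:x\in\widehat A_w\}\le2\delta$ for every $x\in\Omega$.*

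**Proof.** By Fatou's lemma,

$$
\frac12\,\lambda\{w:x\in\widehat A_w\}
\le\liminf_k\int\frac{|A_w\cap B_{1/k}(x)|}{|B_{1/k}(x)|}\,d\lambda(w).
$$

For large $k$, the last integral is the mean of $\rho_\lambda$ on $B_{1/k}(x)$. □

The bound holds at every point, so it can be integrated against singular measures. The next lemma says that doubling the density of a perturbation doubles its gain, up to a quadratic error.

**Lemma 3.3.** *Under (H2) and (H3), $\gamma(2\delta)\ge2\gamma(\delta)-4E\delta^2$ for all $\delta>0$.*

**Proof.** In the definition of $\gamma(\delta)$, it is enough to consider $\lambda$ with $\|\rho_\lambda\|_\infty\le\delta$ and $\int F\,d\lambda\le F(u)$. Fix such a measure. It is carried by $\operatorname{dom}F$. Let $\lambda'$ be the image of $\lambda\otimes\lambda$ under $(v,w)\mapsto z=T(u,v,w)$. Since $A_z\subset A_v\cup A_w$ a.e., we have $\|\rho_{\lambda'}\|_\infty\le2\delta$.

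By (H3), $\{z\ne v\}\subset A_w$ a.e. Outside $\widehat A_w$, (H2) therefore gives $F(z,\cdot)=F(v,\cdot)$ and $F(u,\cdot)=F(w,\cdot)$. The same holds with $v$ and $w$ exchanged. Thus the signed measure

$$
F(z,\cdot)+F(u,\cdot)-F(v,\cdot)-F(w,\cdot)
$$

is carried by $D=\widehat A_v\cap\widehat A_w$. Using (H3) on $D$, we obtain

$$
\begin{aligned}
F(z)+F(u)-F(v)-F(w)\le{}&(L+1)F(u,D)+\mu(D)\\
&+(L-1)\big(F(v,D)+F(w,D)\big).
\end{aligned} \tag{7}
$$

We integrate with respect to $\lambda\otimes\lambda$. By Lemma 3.2, a given point lies in $D$ with probability at most $4\delta^2$. Hence

$$
\iint F(u,D)\le4\delta^2F(u),\qquad \iint\mu(D)\le4\delta^2\mu(\Omega).
$$

For the term $F(v,D)$, we integrate first in $w$ and then use (H2):

$$
\begin{aligned}
\iint F(v,D)&\le2\delta\int F(v,\widehat A_v)\,d\lambda(v)\\
&=2\delta\int\big(F(u,\widehat A_v)+F(v)-F(u)\big)\,d\lambda(v)\ \le\ 4\delta^2F(u).
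\end{aligned}
$$

The term $F(w,D)$ is symmetric. So (7) gives

$$
F(u)-\int F\,d\lambda'\ \ge\ 2\Big(F(u)-\int F\,d\lambda\Big)-4E\delta^2 .
$$

It remains to take the supremum over $\lambda$. □

**Proof of Theorem 3.1.** By (H2), $F(u)-F(w)\le F(u,\widehat A_w)$. Lemma 3.2 then gives $\sigma_F(u)\le2F(u)$.

Lemma 3.3 can be written as

$$
\frac{\gamma(\delta)}\delta\le\frac{\gamma(2\delta)}{2\delta}+2E\delta .
$$

Fix $t>0$ and add these inequalities for $\delta=2^{-k}t$, $k=1,\dots,n$. Letting $n\to\infty$, we get

$$
\sigma_F(u)\le\frac{\gamma(t)}t+2Et\le\frac{\eta_F(u)}t+2Et .
$$

Optimizing in $t$ gives $\sigma_F(u)\le\sqrt{8E\,\eta_F(u)}$.

Now apply this bound to $F+V$, where $V\in\mathcal V_u$ and $\|V\|\le R$. It yields (5) with $C_R=\sqrt{8(E+R)}$, and Theorem 2.1 concludes the proof. □

The bound $2F(u)$ does not involve $L$ or $\mu$. This makes it possible to reach functionals with no upper growth condition.

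**Theorem 3.4.** *Let $F=\sup_kF_k$, where $F_1\le F_2\le\cdots$ satisfy (H1)–(H3), with constants that may depend on $k$. Assume that $F_k(w,\cdot)\le F_{k+1}(w,\cdot)$ for all $w\in\operatorname{dom}F_{k+1}$. Then $\pi_F(u)\le2F(u)$ for every $u\in\operatorname{dom}F$.*

**Proof.** Fix $\varepsilon>0$ and set $F_0=0$, $V_0=0$. Suppose that $u$ minimizes $F_k+V_k$ for some $V_k\in\mathcal V_u$. The measures $P(w,\cdot)=F_{k+1}(w,\cdot)-F_k(w,\cdot)$ are positive and local in the sense of (H2). Thus, for $w\in\operatorname{dom}F_{k+1}$,

$$
(F_{k+1}+V_k)(u)-(F_{k+1}+V_k)(w)\le P(u,\Omega)-P(w,\Omega)\le P(u,\widehat A_w).
$$

By Lemma 3.2, the slope of $F_{k+1}+V_k$ at $u$ is at most $2P(u,\Omega)$. By Theorem 3.1, so is its price. Hence $u$ minimizes $F_{k+1}+V_{k+1}$, where $V_{k+1}-V_k\in\mathcal V_u$ and

$$
\|V_{k+1}-V_k\|\le2\big(F_{k+1}(u)-F_k(u)\big)+2^{-k-1}\varepsilon .
$$

The increasing limit $V$ of the $V_k$ belongs to $\mathcal V_u$ and satisfies $\|V\|\le2F(u)+\varepsilon$. For every $w$,

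$$
F(w)+V(w)\ge F_k(w)+V_k(w)\ge F_k(u),
$$

and $F_k(u)\to F(u)$. □

## 4. Examples

### 4.1. Vector-valued maps and higher-order gradients

Let $k\ge1$ and $\Psi(\xi_0,\dots,\xi_k)=\sum_{j=0}^kc_j|\xi_j|^{p_j}$, with $c_j\ge0$, $c_k>0$ and $1<p_j<\infty$. Let $f\ge0$ be a Borel function such that

$$
C^{-1}\Psi(\xi)-b(x)\le f(x,\xi)\le C\Psi(\xi)+b(x),\qquad 0\le b\in L^1(\Omega). \tag{8}
$$

Set $p=p_k$, fix $u_0\in W^{k,p}(\Omega;\mathbb R^m)$, and define

$$
F(w)=\int_\Omega f(x,w,\nabla w,\dots,\nabla^kw)\,dx\quad\text{on }\mathcal W=u_0+W^{k,p}_0(\Omega;\mathbb R^m),
$$

with $F=+\infty$ elsewhere.

**Theorem 4.1.** *Under (8), the following are equivalent:*

*i) $F$ is sequentially weakly lower semicontinuous on $\mathcal W$;*

*ii) every $u\in\operatorname{dom}F$ minimizes $F+V$ for some potential $V$.*

*In this case (H1)–(H3) hold.*

**Proof.** Assume i). The sublevel sets are bounded and sequentially weakly closed in $W^{k,p}$, which gives (H1). Two Sobolev functions have the same derivatives a.e. on the set where they coincide, which gives the locality in (H2). The measurability holds because $W^{k,p}$ and $L^1$ induce the same Borel sets on $\mathcal W$. Finally, with $q=\max_jp_j$,

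$$
\Psi(\xi'+\xi''-\xi)\le3^{q-1}\big(\Psi(\xi)+\Psi(\xi')+\Psi(\xi'')\big).
$$

By (8), (H3) holds with $T(u,v,w)=v+w-u$. Theorem 3.1 then gives ii).

Assume ii), and let $w_n\rightharpoonup u$ in $\mathcal W$ with bounded energies. By (8) and the convexity of $\Psi$, we have $u\in\operatorname{dom}F$. For the corresponding potential, $F(u)\le F(w_n)+V(w_n)-V(u)$. Since $V(w_n)\to V(u)$, i) follows. □

For Carathéodory integrands satisfying (8), condition i) holds in two classical cases:

- $f$ is convex in $\xi_k$ [13, Theorem 5.8]. This includes the second-order integrands of [1, Section 5.2] that have the growth (8).
- $k=1$, $p_0=p$ and $f$ is quasiconvex in $\xi_1$ [14].

Determinant constraints are covered by Theorem 3.4.

**Corollary 4.2.** *Let $m=N\ge2$, $N\le p<\infty$ and $c>0$. Let $\mathsf M(\xi)$ be the list of minors of $\xi$, and let $h$ be convex and lower semicontinuous with values in $[0,+\infty]$. Define*

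$$
F(w)=\int_\Omega\big(c|\nabla w|^p+h(\mathsf M(\nabla w))\big)\,dx\quad\text{on }u_0+W^{1,p}_0(\Omega;\mathbb R^N).
$$

*Then $\pi_F(u)\le2F(u)$ for every $u$ of finite energy.*

**Proof.** We may assume $h\not\equiv+\infty$. The inf-convolutions $h_j$ of $h$ with $j|\cdot|$ are non-negative, convex and Lipschitz, and they increase to $h$. The integrands $c|\xi|^p+h_j(\mathsf M(\xi))$ are polyconvex, hence quasiconvex. They satisfy (8) because $p\ge N$. Apply Theorems 4.1 and 3.4. □

For instance, $h$ may blow up as $\det\xi\downarrow0$, or it may impose $\det\xi=1$.

### 4.2. The Mumford–Shah functional and partitions

Let $M\subset\mathbb R^m$ be either compact and convex, or finite. On $SBV(\Omega;M)$, consider

$$
F(w,B)=\int_Bf(x,w,\nabla w)\,dx+\int_{J_w\cap B}\psi(x,w^+,w^-,n_w)\,d\mathcal H^{N-1}.
$$

Set $F(w)=F(w,\Omega)$, and $F=+\infty$ outside $SBV(\Omega;M)$. The integrands are Borel, $\psi(x,a,a',n)=\psi(x,a',a,-n)$, and

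$$
C^{-1}|\xi|^p\le f(x,y,\xi)\le C|\xi|^p+b(x),\qquad C^{-1}\le\psi(x,a,a',n)\le C\quad(a\ne a'), \tag{9}
$$

with $1<p<\infty$ and $0\le b\in L^1(\Omega)$.

**Theorem 4.3.** *Assume (9), and assume that $F(\cdot,B)$ is lower semicontinuous on $\operatorname{dom}F$ for every open $B\subset\Omega$. Then (H1)–(H3) hold.*

**Proof.** Ambrosio's closure and compactness theorems [13, Theorems 4.7 and 4.8] show that a sequence of bounded energy has a subsequence converging in $X$ to an element of $\operatorname{dom}F$. The semicontinuity assumption then gives (H1), as well as the measurability in (H2).

The bulk term is local because $\nabla v=\nabla w$ a.e. on $\{v=w\}$. For the surface term, note that $\mathcal H^{N-1}$-a.e. point $x$ is an approximate continuity point or a jump point of the pair $(v,w)$ [13, Theorem 3.78]. If the limits of $v$ and $w$ at $x$ differ on at least one side, then $\{v\ne w\}$ has lower density at least $1/2$ at $x$. So $v$ and $w$ have the same jumps $\mathcal H^{N-1}$-a.e. outside $\widehat{\{v\ne w\}}$. This proves (H2).

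If $M$ is convex, let $\tau(a,a',a'')$ be the projection of $a'+a''-a$ onto $M$. If $M$ is finite, let $\tau(a,a',a'')$ be $a''$ when $a'=a$ and $a'$ otherwise, and extend $\tau$ from $M^3$ to a Lipschitz map. In both cases, $z=\tau(u,v,w)$ belongs to $SBV(\Omega;M)$ and has the coincidence properties in (H3). Moreover,

$$
|\nabla z|\le\operatorname{Lip}(\tau)\,(|\nabla u|+|\nabla v|+|\nabla w|),
$$

and $J_z\subset J_u\cup J_v\cup J_w$ up to an $\mathcal H^{N-1}$-null set. Now (H3) follows from (9). □

The Mumford–Shah functional of [1, Section 5.3] corresponds to $M=[0,1]$, $\psi=1$ and $f=\frac12|\xi|^2+\frac12|y-g_0(x)|^2$, with a datum $0\le g_0\le1$. Its semicontinuity is part of Ambrosio's theorem. One can take $L=3$ and $\mu=0$. Thus, in every dimension and for every $u$ of finite energy,

$$
\pi_F(u)\le\min\Big\{2F(u),\ 8\sqrt{F(u)\,(F(u)-\min F)}\Big\}.
$$

In particular, the convexified Mumford–Shah functional has a subgradient in $L^1$ at every $\mathbf 1_u$ in its domain.

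Multiphase perimeters correspond to a finite set $M$, $f=|\xi|^p$ and $\psi=d(w^+,w^-)$, where $d$ is a distance on $M$. The semicontinuity holds because $F(w,\cdot)$ is the least upper bound of the measures $|D\,d(a,w)|$, $a\in M$.

### 4.3. Recovery sequences in Γ-convergence

Theorem 2.5 of [1] expresses Γ-convergence as the convergence of sets of dual variables. The square-root estimate gives a counterpart for individual recovery sequences. Here $\varepsilon$ runs over a sequence tending to $0$.

**Theorem 4.4.** *Let $F^\varepsilon$ satisfy (H1)–(H3), with $L$ and $\mu(\Omega)$ bounded independently of $\varepsilon$. Assume that $(F^\varepsilon)$ is equicoercive and Γ-converges in $X$ to a functional $F$ satisfying (H1)–(H3). For every $u\in\operatorname{dom}F$, there is a potential $V$ such that the following are equivalent for any sequence $u_\varepsilon\in\operatorname{dom}F^\varepsilon$:*

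*i) $u_\varepsilon\to u$ and $F^\varepsilon(u_\varepsilon)\to F(u)$;*

*ii) each $u_\varepsilon$ is the unique global minimizer of $F^\varepsilon+V_\varepsilon$, for some potentials with $\|V_\varepsilon-V\|\to0$.*

**Proof.** By Theorem 3.1, choose $V\in\mathcal V_u$ such that $u$ is the unique minimizer of $F+V$. Since $V$ is continuous and non-negative, $F^\varepsilon+V$ is equicoercive and Γ-converges to $F+V$. Hence $\min(F^\varepsilon+V)\to F(u)$.

If i) holds, the deficit of $u_\varepsilon$ for $F^\varepsilon+V$ tends to $0$, and the corresponding constants $E$ are bounded. By Theorem 3.1, the price of $u_\varepsilon$ tends to $0$. This gives ii).

If ii) holds, the same deficit is at most $2\|V_\varepsilon-V\|$. So $(u_\varepsilon)$ is relatively compact, its only cluster point is $u$, and $F^\varepsilon(u_\varepsilon)+V(u_\varepsilon)\to F(u)$. This gives i). □

As an example, consider the vectorial Cahn–Hilliard energies

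$$
F^\varepsilon(w)=\int_\Omega\Big(\varepsilon|\nabla w|^2+\frac1\varepsilon W(w)\Big)dx,\qquad w\in H^1(\Omega;\mathbb R^m).
$$

Assume that $W$ is continuous and that $C^{-1}\operatorname{dist}(\cdot,M)^2\le W\le C\operatorname{dist}(\cdot,M)^2$ for a finite set $M$. These energies are equicoercive in $L^1$. They Γ-converge to the multiphase perimeter associated with the geodesic distance of weight $2\sqrt W$ [15, 16].

Hypotheses (H1) and (H2) are checked as in Section 4.1. For (H3), start from $\tau(a,a',a'')=a'+a''-a$. Modify it near the finitely many triples of $M^3$ with $a'\ne a$ and $a''\ne a$, so that it stays Lipschitz and maps $M^3$ into $M$. This can be done away from the subspaces $\{a'=a\}$ and $\{a''=a\}$. Then

$$
W(\tau(a,a',a''))\le C'\big(W(a)+W(a')+W(a'')\big).
$$

So (H3) holds with $\mu=0$ and $L$ independent of $\varepsilon$, and Theorem 4.4 applies.

## 5. Sharpness and open problems

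### 5.1. The exponent 1/2

For the scalar Dirichlet energy plus a bounded zero-order term that is lower semicontinuous in the state, inequality (6) holds. Corollary 2.3 then gives a price linear in the deficit. This is no longer true with two components.

**Proposition 5.1.** *Let $\Omega=(0,1)^2$. There are Borel functions $U_n:\Omega\times\mathbb R^2\to[0,6]$, lower semicontinuous in the second variable, such that the functionals*

$$
F_n(w)=\int_\Omega\big(|\nabla w|^2+U_n(x,w)\big)\,dx,\qquad w\in H^1_0(\Omega;\mathbb R^2),
$$

*satisfy $0<\eta_{F_n}(0)\to0$ and $\sigma_{F_n}(0)\ge\frac1{23}\sqrt{\eta_{F_n}(0)}$.*

These functionals satisfy (H1)–(H3) with $L=3$ and $\mu=6\,dx$. By (4), the exponent in Theorem 3.1 cannot be improved, even if arbitrary potentials are allowed.

**Proof.** We build $n$ perturbations with little overlap. Each of them lowers the energy, but no two can be used together.

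*Step 1: construction.* Let $n\ge2$, $\ell=4n+1$ and $Q=(0,\ell)^2$. For $1\le i\le n$, set $I_i=(4i-2,4i-1)$ and consider the bars

$$
R_i^1=(2,4n-1)\times I_i,\qquad R^2_i=I_i\times(2,4n-1).
$$

They cross in the unit squares $C_{ij}=R_i^1\cap R_j^2$. For $\alpha=1,2$, let $\phi_i^\alpha=(1-\operatorname{dist}(\cdot,R_i^\alpha))^+$ and $\phi^\alpha=\sum_i\phi_i^\alpha$. For fixed $\alpha$, the supports of the $\phi_i^\alpha$ are disjoint compact subsets of $Q$. Define

$$
U^\alpha(x,t)=\begin{cases}0&\text{if }t=0,\\ -\mathbf 1_{\{0<\phi^\alpha<1\}}(x)&\text{if }t=\phi^\alpha(x),\\ 1&\text{otherwise.}\end{cases}
$$

Since $|\nabla\phi^\alpha|^2=\mathbf 1_{\{0<\phi^\alpha<1\}}$ a.e., every $f\in H_0^1(Q)$ satisfies

$$
\int_Q\big(|\nabla f|^2+U^\alpha(x,f)\big)=\int_{\{f\notin\{0,\phi^\alpha\}\}}\big(|\nabla f|^2+1\big). \tag{10}
$$

Write $\bar t=\min(1,t^+)$. Define a coupling term by

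$$
K(x,y)=\begin{cases}(\bar y_1+\bar y_2-1)^+&\text{on }C_{ij},\ i\ne j,\\ |\bar y_1-\bar y_2|-\frac15\bar y_1&\text{on }C_{ii},\\ 0&\text{elsewhere.}\end{cases}
$$

Let $U(x,y)=U^1(x,y_1)+U^2(x,y_2)+K(x,y)$, so that $|U|\le3$. Set $\mathcal E(w)=\int_Q(|\nabla w|^2+U(x,w))$ on $H_0^1(Q;\mathbb R^2)$.

We have $\mathcal E(0)=0$. The maps $w_i=(\phi_i^1,\phi_i^2)$ satisfy $\mathcal E(w_i)=-1/5$, and each point lies in at most two of the sets $\{w_i\ne0\}$.

*Step 2: $\min\mathcal E=-1/5$.* Let $w=(f^1,f^2)$. Denote by $s_{ij}^\alpha$ the mean of $\bar f^\alpha$ on $C_{ij}$, and set

$$
e_i^\alpha=\int_{R_i^\alpha\cap\{f^\alpha\notin\{0,1\}\}}\big(|\nabla f^\alpha|^2+1\big).
$$

Both $\int_{R_i^\alpha}|\nabla\bar f^\alpha|$ and $\int_{R_i^\alpha}\operatorname{dist}(\bar f^\alpha,\{0,1\})$ are at most $e_i^\alpha/2$. Integrating along the bars gives

$$
|s_{ij}^1-s^1_{ii}|\le e_i^1/2,\qquad |s^2_{ij}-s^2_{jj}|\le e_j^2/2 .
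$$

The $L^1$ Poincaré inequality holds on a unit square with constant $1$, so also $\operatorname{dist}(s_{ii}^1,\{0,1\})\le e_i^1$.

Let $d_i=e_i^1+e_i^2+|s_{ii}^1-s_{ii}^2|$. By (10) and Jensen's inequality,

$$
\mathcal E(w)\ge\sum_i\Big(d_i-\frac{s_{ii}^1}5\Big)+\sum_{i\ne j}\big(s_{ij}^1+s_{ij}^2-1\big)^+ .
$$

Let $S=\{i:d_i<s_{ii}^1/5\}$. For $i\in S$, we have $d_i<1/5$ and $\operatorname{dist}(s_{ii}^1,\{0,1\})<s_{ii}^1/5$. Hence $s_{ii}^1>4/5$ and $s_{ii}^2>3/5$. For distinct $i,j\in S$, it follows that $s_{ij}^1>7/10$ and $s_{ij}^2>1/2$. With $r=\#S$, we conclude that

$$
\mathcal E(w)\ge-\frac r5+\frac{r(r-1)}5\ge-\frac15 .
$$

*Step 3: scaling.* Set $U_n(x,y)=U(\ell x,\ell y)+3$. The map $x\mapsto\ell^{-1}w(\ell x)$ has energy $F_n$ equal to $\ell^{-2}\mathcal E(w)+3$. Thus $\eta_{F_n}(0)=1/(5\ell^2)$. The uniform measure $\lambda$ on the rescaled maps $w_i$ satisfies $\rho_\lambda\le2/n$. Therefore

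$$
\sigma_{F_n}(0)\ge\frac n{10\ell^2}\ge\frac1{50\ell}\ge\frac1{23}\sqrt{\eta_{F_n}(0)}.\qquad\square
$$

### 5.2. The constant, the integrability and the hypotheses

**The bound $2F(u)$ is sharp.** Let $F$ be the relative perimeter on $BV(\Omega;\{0,1\})$. Let $\lambda$ give mass $1/2$ to each of the two constant states. Then $\rho_\lambda=1/2$ and $\int F\,d\lambda=0$. Hence $\pi_F(u)=2F(u)$ for every $u\in\operatorname{dom}F$.

**The space $L^1$ cannot be replaced by $L^q$, $q>1$.** Let $F$ be the Dirichlet integral on $H_0^1(\Omega)$. Take disjoint balls $B_j\subset\Omega$ with $|B_j|\le2^{-j}$, functions $u_j\in C_c^\infty(B_j)$ with $F(u_j)=j^{-2}$, and $u=\sum_ju_j$. Suppose that $u$ minimizes $F+V$. Then (3) with $w=u-u_j$ gives $j^{-2}\le2\int_{B_j}\sup_y|V|$. By Hölder's inequality, $\sup_y|V|\notin L^q$.

**Hypothesis (H1) alone is not enough.** On $H_0^1(\Omega)$, let

$$
F(w)=\int_\Omega|\nabla w|^2\,dx+1-\min(1,\|w\|_{L^1})^{1/4}.
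$$

Let $\lambda$ be uniform on about $r^{-N}$ disjointly supported translates of a bump $r^2\phi(x/r)$. For small $r$, this gives $\sigma_F(0)\ge c\,r^{(N+2)/4-N}$. So $\sigma_F(0)=+\infty$, and by (4) the supremum in (1) is not attained at $u=0$.

**Hypothesis (H3) cannot be dropped.** Let $\Omega=(0,1)$. Let $\operatorname{dom}F$ consist of $0$ and the functions $2^{-k}\mathbf 1_I$, where $I$ is a dyadic interval of length $2^{-k}$. Set $F(w,B)=|B\cap\{w=0\}|$. Then (H1) and (H2) hold. If $0$ minimized $F+V$, summing over the intervals of generation $k$ would give

$$
1\le\int_0^1\big(V(x,2^{-k})-V(x,0)\big)\,dx .
$$

But the right-hand side tends to $0$ as $k\to\infty$.

### 5.3. Open problems

We do not know whether a potential of least norm exists under (H1)–(H3). We also do not know whether the exponent $1/2$ is optimal for the Mumford–Shah functional with its quadratic fidelity term. Finally, Corollary 4.2 gives no estimate in terms of the deficit. It remains to decide whether the price tends to zero along minimizing sequences in the presence of a determinant constraint.
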